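# A compact formulation for Virtual Network Function placement with simple path routing: dominance, path bound and rounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of installing as few instances of a Virtual Network Function (VNF) as possible, so that every demand can follow a simple path through one of them. Addis, Carello, De Bettin and Gao compared two formulations and showed that the Split-Path one has the stronger continuous relaxation. We give a formulation of polynomial size that dominates both on every network, by a factor that can be linear in the number of nodes. On symmetric networks it attains the bound of the exponential-size path formulation up to a doubling of the link capacities. It attains that bound exactly if the traffic is symmetric or the two directions of a link share its capacity.

We then consider symmetric networks with uncapacitated links, equal demands and a VNF capacity that is a multiple of the demand size. There, a fractional solution of value $LP$ can be rounded in polynomial time to at most $2LP+R\le 3LP$ instances, where $R$ is the total demand divided by the VNF capacity. It can also be rounded to at most $2LP$ instances of doubled capacity. The coefficient 2 of $LP$ is optimal in both results. For unequal demands, the same bounds hold with an overload of at most one demand per instance.

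## 1 Introduction

Network Functions Virtualization lets an operator run firewalls, proxies and similar services as software on servers attached to the network nodes. The operator must decide where the Virtual Network Functions (VNFs) run and how the traffic reaches them. A facility location problem is thus coupled with a routing problem.

We study the version introduced by Addis, Carello, De Bettin and Gao [1]. There is one type of VNF, every demand must meet an instance of it along a simple path, and the number of instances is minimized. Two formulations are compared in [1]: Split-Path (SP) and placement and routing (VNFPR). Theorem 5.1 of [1] maps every minimal-routing solution of the relaxation of SP to an equivalent solution of the relaxation of VNFPR. An example with bounds $4/3$ and $1$ separates the two.

This comparison leaves open how strong a formulation of polynomial size can be, and how far its bound is from the optimum. We address both questions with a Disaggregated Split-Path formulation (DSP), which has one pair of sub-paths for each demand and each candidate location. Our results are the following.

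- On every network, DSP dominates SP and VNFPR, even when all subtour elimination inequalities are added to them. No minimal-routing hypothesis is needed (Theorem 5.1).
- On symmetric networks, DSP attains the bound of the path formulation up to a doubling of the link capacities. It does so exactly for shared link capacities or symmetric traffic (Theorem 5.2).
- The bound of DSP can exceed both bounds of [1] by a factor $(n-3)/6$ on biconnected networks with $n$ nodes, even with the valid inequalities of [1] (Theorem 5.3).
- On symmetric networks with uncapacitated links, DSP can be rounded within a factor 3, or within the optimal factor 2 if the VNF capacity is doubled. Unequal demands may cause an overload of one demand per VNF (Theorem 6.1).

After the related work (Section 2), we define the problem (Section 3) and discuss its complexity (Section 4). The formulations are compared in Section 5 and the rounding is given in Section 6. Section 7 states what remains open.

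## 2 Related work

We distinguish work on formulations from work on approximation guarantees.

The closest work on formulations is [1], with its journal version [2] and the complexity study [3]. Mouaci et al. [15] develop extended formulations for a richer model, with chains and latency constraints, and solve them by branch-and-price. Charikar et al. [7] study flows that must be processed at purchased nodes, without the simple path requirement.

DSP combines two known ideas. One is the description of a union of polyhedra due to Balas [5]. The other is that, in an undirected graph, a route through one waypoint can be seen as a flow of two units leaving the waypoint; see for instance [4]. In directed graphs, deciding whether a simple path through a given node exists is NP-complete [9], which explains the symmetry assumption in Theorem 5.2.

For covering with hard capacities, the greedy algorithm has a logarithmic guarantee [19, 8]. Logarithmic guarantees for network function placement are given by Lukovszki et al. [14] and Sang et al. [18]. Kao [11] and Wong [20] obtain the factor $f$ when each demand has at most $f$ candidate locations. In our problem a demand may have up to $n$ of them.

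The second step of our rounding borrows from this literature. The threshold $1/2$ and the count of fractional variables at a vertex appear in [11, 20], and a similar count in [6]. Keeping the ratio between assignment and opening variables fixed is an idea of [8]. Our contribution is the first step, which leaves each demand with only two undecided locations.

## 3 Problem description and properties

The network is a directed graph $G(N,A)$ with $n=|N|$ nodes and arc capacities $u_{ij}$. Any node can host one VNF, of capacity $q$. A demand $k\in D$ has an origin $o_k$, a destination $t_k\ne o_k$ and a size $d_k>0$. It must be given one simple $o_k$–$t_k$ path and one VNF on that path. The minimum number of VNFs is denoted by $OPT$. We put

$$R=\frac1q\sum_{k\in D}d_k,\qquad d_{\max}=\max_{k\in D} d_k,$$

and we write $y(S)=\sum_{i\in S}y_i$ for any vector $y$.

**Definition 3.1.** The network is *symmetric* if it is connected and every arc has a reverse arc of the same capacity. Two opposite arcs form a *link*. The traffic is *symmetric* if the demands can be partitioned into pairs with equal sizes and exchanged endpoints.

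**Remark 3.1.** If all demands have the same size $d$, rounding $q$ down to a multiple of $d$ does not change the problem. Whenever we speak of *equal demands*, we assume that this has been done.

### 3.1 Biconnected components

Let $G$ be symmetric. A *block* is the node set of a biconnected component or of a bridge. Let $\mathcal T$ be the tree whose elements are the nodes and the blocks, each block being adjacent to its nodes. We root $\mathcal T$ at a node.

**Definition 3.2.** Demand $k$ *uses* the blocks on the $o_k$–$t_k$ path of $\mathcal T$. Their union is denoted by $S_k$. These blocks and their nodes form a subtree $\mathcal T_k$ of $\mathcal T$.

The following fact is standard.

**Property 3.1.** In a symmetric network, a node lies on a simple $o_k$–$t_k$ path if and only if it belongs to $S_k$. Such a path can be found in polynomial time.

*Proof.* A simple $o_k$–$t_k$ path crosses exactly the blocks used by $k$, each between two prescribed distinct nodes. The crossings can be chosen independently. By Menger's theorem, any third node of a block is joined to the two prescribed nodes by two paths in the block that share only that node. A flow computation finds them. ■

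## 4 Problem complexity

With VNF capacities alone, or link capacities alone, even feasibility is NP-complete [1]. The uncapacitated problem is shown in [1] to be polynomial on full meshes, rings and trees. The classical argument for hitting subtrees of a tree (see [10]) extends this to all symmetric networks.

**Property 4.1.** Let $G$ be symmetric, and let $y\ge0$ satisfy $y(S_k)\ge1$ for all $k$. A set of at most $y(N)$ nodes meeting every $S_k$ can be found in polynomial time. Hence the uncapacitated problem is polynomial on symmetric networks.

*Proof.* Take a rooted spanning tree of $G$. Every block, and hence every $S_k$, is connected in it. Repeatedly select a lowest node whose remaining subtree has weight at least 1, and delete this subtree. At most $y(N)$ nodes are selected. Removing them from the tree leaves components of weight less than 1, and none of these can contain an $S_k$. For the last claim, choose $y$ with minimum $y(N)$ by linear programming. ■

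VNF capacities make the problem hard to approximate, even on stars.

**Theorem 4.1.** Let $\varepsilon>0$ and let $f$ be any function. Suppose that a polynomial algorithm finds feasible solutions with at most $(2-\varepsilon)OPT+f(R)$ VNFs on stars with unit demands and uncapacitated links. Then minimum vertex cover can be approximated within a constant smaller than 2.

*Proof.* Let $\Gamma=(V,E)$ be a graph with vertex cover number $\tau\ge1$. We build the following instance:

- the star has center $c$ and leaves $V\cup\{w\}$, and $q=|E|$;
- each edge of $\Gamma$ gives a unit demand between its endpoints;
- there are $2q$ unit demands from $w$ to $c$.

The last demands fill the VNFs at $w$ and $c$, so each edge demand must be served at one of its endpoints. Conversely, any vertex cover has enough capacity for the edge demands. Thus $OPT=\tau+2$ and $R=3$.

The algorithm yields a cover of size at most $(2-\varepsilon)(\tau+2)+f(3)$. This is at most $(2-\varepsilon/2)\tau$ unless $\tau$ is bounded by a constant, in which case enumeration applies. ■

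Such an approximation of vertex cover is NP-hard under the Unique Games Conjecture [12], and unconditionally according to the recent preprint [16]. Our other results do not depend on either statement.

## 5 Mathematical formulation

The variable $y_i$ opens a VNF at node $i$, the variable $z_i^k$ assigns demand $k$ to it, and $x^k_{ij}$ routes $k$ on arc $(i,j)$. For an arc vector $x$, let $\mathrm{in}_i(x)$ and $\mathrm{out}_i(x)$ be the flow entering and leaving $i$. Let $\partial x$ be the vector with entries $\mathrm{out}_i(x)-\mathrm{in}_i(x)$, and let $e_i$ be the $i$-th unit vector.

All the formulations minimize $y(N)$ and contain

$$\sum_{i\in N}z_i^k=1\qquad\forall k\in D,\tag{1}$$

$$z_i^k\le y_i\qquad\forall k\in D,\ i\in N,\tag{2}$$

$$\sum_{k\in D}d_kz_i^k\le q\,y_i\qquad\forall i\in N,\tag{3}$$

$$\sum_{k\in D}d_kx_{ij}^k\le u_{ij}\qquad\forall (i,j)\in A.\tag{4}$$

Constraint (3) is the strengthened capacity constraint (16) of [1]. We speak of *shared* link capacities when $x^k_{ij}$ is replaced by $x^k_{ij}+x^k_{ji}$ in (4). The remaining constraints are imposed for all values of their indices.

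**SP** [1]:

$$x^k=x^{k1}+x^{k2},\qquad \partial x^{k1}=e_{o_k}-z^k,\qquad \partial x^{k2}=z^k-e_{t_k},\tag{5}$$

$$\mathrm{in}_i(x^k)\le1,\qquad \mathrm{out}_i(x^k)\le1.\tag{6}$$

**VNFPR** [1]:

$$\partial x^k=e_{o_k}-e_{t_k},\qquad z_i^k\le \mathrm{in}_i(x^k)\quad(i\ne o_k),\tag{7}$$

$$\pi_j^k\ge\pi_i^k+x_{ij}^k-n(1-x_{ij}^k).\tag{8}$$

The origin is exempted in (7) so that a demand can be served there, as in the example of [1].

**DSP** has two arc vectors $g^{kv}$ and $h^{kv}$ for each demand $k$ and node $v$:

$$\partial g^{kv}=z_v^k(e_{o_k}-e_v),\qquad \partial h^{kv}=z_v^k(e_v-e_{t_k}),\tag{9}$$

$$\mathrm{in}_i(g^{kv}+h^{kv})\le z_v^k,\qquad \mathrm{out}_i(g^{kv}+h^{kv})\le z_v^k,\tag{10}$$

$$x^k=\sum_{v\in N}(g^{kv}+h^{kv}).\tag{11}$$

**PATH** has a variable $\lambda^k_{Pv}$ for each simple $o_k$–$t_k$ path $P$ and each node $v$ of $P$:

$$z_v^k=\sum_{P\ni v}\lambda^k_{Pv},\qquad x^k_{ij}=\sum_{P\ni(i,j)}\ \sum_{v\in P}\lambda^k_{Pv}.\tag{12}$$

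All variables except $\pi$ are binary. DSP has $O(|D|\,n\,(n+|A|))$ variables and constraints. When $z$ is binary it reduces to SP, so it is a valid formulation.

From now on, a *solution* is a solution of the continuous relaxation, and $LP_F$ is the optimal value of the relaxation of formulation $F$. The relaxation of PATH describes the convex hull of the choices of each demand. It therefore implies every inequality that is valid for the path and VNF choices of a single demand.

### 5.1 Relation between the relaxations

Decompose each $g^{kv}$ and $h^{kv}$ of a DSP solution into simple paths and cycles. Discarding the cycles preserves feasibility and $(y,z)$, and does not increase $x$. We always assume that this has been done.

If $z_v^k>0$, then $g^{kv}/z_v^k$ is the expected arc vector of a random simple path $P_1$ from $o_k$ to $v$. Likewise, $h^{kv}/z_v^k$ is that of a random simple path $P_2$ from $v$ to $t_k$. Either path may consist of a single node. Put

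$$\kappa_i=\Pr(i\in P_1)+\Pr(i\in P_2).$$

**Property 5.1.** We have $\kappa_i\le1$ for every $i\ne v$.

*Proof.* If $i\ne o_k$, neither path starts at $i$, so $\kappa_i=\mathrm{in}_i(g^{kv}+h^{kv})/z_v^k$. If $i=o_k$, neither path ends at $i$, so $\kappa_i=\mathrm{out}_i(g^{kv}+h^{kv})/z_v^k$. In both cases (10) applies. ■

**Theorem 5.1.** On every network, any solution of DSP can be mapped to solutions of SP and VNFPR with the same $(y,z)$ and no larger $x$. These solutions also satisfy

$$\sum_{(i,j)\in A:\ i,j\in S}x^k_{ij}\le|S|-1\qquad\forall k\in D,\ \emptyset\ne S\subseteq N.\tag{13}$$

Moreover, $\max\{LP_{\rm SP},LP_{\rm VNFPR}\}\le LP_{\rm DSP}\le LP_{\rm PATH}$.

*Proof.* Set $x^{k1}=\sum_vg^{kv}$ and $x^{k2}=\sum_vh^{kv}$. Summing (9) and (10) over $v$ gives (5), (6) and the equation in (7). For $i\ne o_k$ we have $\mathrm{in}_i(x^k)\ge \mathrm{in}_i(g^{ki})\ge z_i^k$, which completes (7).

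To prove (13), fix $k$ and $v$ with $z_v^k>0$, and let

$$\gamma=\Pr(P_1\text{ meets }S)+\Pr(P_2\text{ meets }S).$$

A simple path that meets $S$ has fewer arcs inside $S$ than nodes in $S$. The expected total number of arcs of $P_1$ and $P_2$ inside $S$ is therefore at most $\kappa(S)-\gamma$.

Let $i_0=v$ if $v\in S$, and let $i_0$ be any node of $S$ otherwise. Since $\gamma\ge\kappa_{i_0}$, Property 5.1 gives

$$\kappa(S)-\gamma\le\kappa(S\setminus\{i_0\})\le|S|-1.$$

Multiplying by $z_v^k$ and summing over $v$ yields (13).

We obtain the labels by the usual potential argument [17]. Give arc $(i,j)$ the length $(n+1)x^k_{ij}-n$. By (13), a directed cycle with $\ell$ arcs has length at most

$$(n+1)(\ell-1)-n\ell=\ell-n-1<0.$$

Let $\pi_j^k$ be the maximum length of a walk ending at $j$, where the empty walk is allowed. These labels lie in $[0,n-1]$ and satisfy (8).

Finally, take a solution of PATH and cut each path $P$ of weight $\lambda^k_{Pv}$ at $v$. The two parts define $g^{kv}$ and $h^{kv}$ satisfying (9)–(11). ■

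On symmetric networks, the last step can almost be reversed.

**Theorem 5.2.** Let $G$ be symmetric. For any solution of DSP there is a $\lambda\ge0$ satisfying (12), with the same $z$ and with arc flows $\hat x$ such that

$$\hat x^k_{ij}+\hat x^k_{ji}\le x^k_{ij}+x^k_{ji}\qquad\forall k\in D,\ (i,j)\in A.\tag{14}$$

Consequently, as functions of the link capacities,

$$LP_{\rm PATH}(2u)\le LP_{\rm DSP}(u)\le LP_{\rm PATH}(u).$$

We have $LP_{\rm DSP}=LP_{\rm PATH}$ if the links are uncapacitated, if their capacities are shared, or if the traffic is symmetric.

*Proof.* Fix $k$ and $v$ with $z_v^k>0$. If $v\in\{o_k,t_k\}$, one of $P_1,P_2$ is already a simple $o_k$–$t_k$ path through $v$, and we use its distribution.

Otherwise, let $\varphi$ be the expected arc vector of $P_2$ plus that of the reverse of $P_1$. By Property 5.1, it satisfies

$$\varphi\ge0,\qquad\partial\varphi=2e_v-e_{o_k}-e_{t_k},\qquad \mathrm{in}_v(\varphi)=0,\qquad \mathrm{in}_i(\varphi)\le1\quad(i\ne v).$$

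After splitting each node into an entry and an exit, this is a bounded network flow system with integer data. Hence $\varphi$ is a convex combination of its integer solutions.

Each integer solution contains a $v$–$o_k$ path and a $v$–$t_k$ path. They share only $v$, because every other node is entered at most once. Reversing the first gives a simple $o_k$–$t_k$ path through $v$. We give this path its coefficient in the combination, multiplied by $z_v^k$. Reversals do not change the total flow on a link, so (14) holds.

By (14), each arc carries a load of at most $2u_{ij}$, and shared capacities are respected. It remains to treat symmetric traffic. Give each demand the average of its own paths and the reversed paths of its partner, each with its VNF. Constraints (1)–(3) still hold with the same $y$. The two arcs of a link now have equal loads, whose sum is at most $2u_{ij}$, so (4) holds. ■

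**Remark 5.1.** The factor 2 on the link capacities cannot be reduced if $z$ is to be preserved. Take the links of a cycle $p_1p_2p_3p_4$, together with

$$op_4,\ op_1,\ ap_1,\ ap_2,\ bp_2,\ bp_3,\ tp_3,\ tp_4,\ oa,\ bt,\ av,\ bv.$$

Let $u=1$ and $q=2$, and assign two unit demands from $o$ to $t$ entirely to $v$. DSP is satisfied by the following flows for each demand:

- $g$ has weight $\frac12$ on $oav$, and $\frac14$ on each of $op_1p_2bv$ and $op_4p_3bv$;
- $h$ has weight $\frac12$ on $vbt$, and $\frac14$ on each of $vap_1p_4t$ and $vap_2p_3t$.

The graph without $v$ is planar, with $o,a,b,t$ in this order on the outer face. It thus has no disjoint $o$–$b$ and $a$–$t$ paths. Every simple $o$–$t$ path through $v$ therefore uses the arc $(a,v)$, whose load becomes 2.

### 5.2 Size of the improvement

On a feasible instance all the bounds lie in $[1,n]$. The following separation therefore has the largest possible order.

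**Theorem 5.3.** For every $m\ge2$ there is a feasible instance on a symmetric biconnected network with $n=3m+1$ nodes for which

$$LP_{\rm SP}=LP_{\rm VNFPR}=1,\qquad LP_{\rm DSP}\ge\frac{n-3}{6}.$$

This remains true when the valid inequalities of [1, Section 5.2] are added.

*Proof.* The nodes are $c_0,\dots,c_m$ and $a_i,b_i$ for $1\le i\le m$. For each $i$ there is a cycle $Q_i=c_{i-1}a_ic_ib_i$ of links with capacity $m$. One further link $c_0c_m$ has capacity $1/4$. Demand $i$ has size 1 and goes from $a_i$ to $b_i$, and $q=m$. Opening $c_1,c_3,\dots$ gives a feasible placement.

For SP and VNFPR, set $y$ and all $z^i$ to $1/2$ at $c_0$ and at $c_m$. Send half of demand $i$ to $c_0$ and half to $c_m$, going out through the $a$-nodes and returning through the $b$-nodes.

Each demand then has flow at most $1/2$ on every arc, and at most 1 into and out of every node. Constraints (1)–(8) hold with $\pi=0$. The valid inequalities of [1] also hold, since the link $c_0c_m$ is unused and every other capacity equals the total demand. Both bounds are thus 1.

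Now take a solution of DSP and apply Theorem 5.2. The paths that use the link $c_0c_m$ have total weight at most $1/2$. Any other simple $a_i$–$b_i$ path stays in $Q_i$. Every node lies in at most two of these cycles, so

$$2y(N)\ge\sum_iy(Q_i)\ge\sum_iz^i(Q_i)\ge m-\tfrac12\ge\frac{n-3}{3}.\qquad■$$

As the network is biconnected, the articulation point preprocessing of [1] has no effect on this instance.

## 6 Rounding the continuous relaxation

In this section the network is symmetric and the links are uncapacitated.

**Theorem 6.1.** Let $G$ be symmetric with uncapacitated links. From any solution of DSP, one can compute in polynomial time a set of VNFs, and for each demand a VNF and a simple path through it, with either of the following guarantees.

1. There are at most $2y(N)+\lfloor R\rfloor\le3y(N)$ VNFs, each with load at most $q+d_{\max}$.
2. There are at most $2y(N)$ VNFs, each with load at most $2q+d_{\max}$.

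For equal demands (Remark 3.1), the term $d_{\max}$ can be omitted in both cases.

We scale the sizes so that $q=1$. Summing (3) gives $R\le y(N)$. By Theorem 5.2 and Property 3.1, $z^k$ is supported on $S_k$, and so $y(S_k)\ge1$.

A *fractional assignment* gives each demand $k$ nonnegative *shares* on the nodes of $S_k$, with sum 1. The *load* of a vector $\zeta=(\zeta_k)_{k\in D}$ of shares is $\sum_kd_k\zeta_k$.

**Definition 6.1.** A *packet of mass* $\eta$ is a vector of shares whose entries and whose load are all at most $\eta$.

By (2) and (3), the shares at node $v$ form a packet of mass $y_v$. Packets can be added and scaled together with their masses. A packet remains one if its shares decrease or its mass increases.

### 6.1 Reduction to two undecided locations per demand

**Property 6.1.** For each of the two cases of Theorem 6.1, one can compute in polynomial time disjoint node sets $W$ and $L$, numbers $\eta_v\in(0,1)$ for $v\in L$, and a fractional assignment to $W\cup L$ such that:

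- (a) the shares at each $v\in L$ form a packet of mass $\eta_v$;
- (b) each demand has a positive share on at most two nodes of $L$;
- (c) in case 1, the nodes of $W$ have load at most 1, and $|W|+2\eta(L)\le2y(N)$;
- (d) in case 2, the nodes of $W$ have load at most 2, and $|W|+\eta(L)\le y(N)$.

*Proof.* **Weights.** Going up the tree $\mathcal T$, define for each node $v$ and block $B$

$$s(v)=y_v+\sum_{B\text{ child of }v}\rho(B),\qquad \mu(B)=\sum_{\substack{c\text{ child of }B\\ s(c)<1}}s(c),\qquad\rho(B)=\mu(B)-\lfloor\mu(B)\rfloor.$$

A node $v$ is *full* if $s(v)\ge1$. A block $B$ is *heavy* if $\mu(B)\ge1$ or it has a full child, and *light* otherwise. Let

$$n_0=|\{v:\ v\text{ is full}\}|+\sum_B\lfloor\mu(B)\rfloor.$$

There are at most $n_0$ heavy blocks. Summing the definition of $s$ over all nodes, and using $\sum_B\mu(B)\le\sum_{v\text{ not full}}s(v)$, we get

$$n_0+\sum_{v\text{ full}}(s(v)-1)\le y(N).\tag{15}$$

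**Zones.** A *zone* is a component of $\mathcal T$ after deleting the full nodes and the heavy blocks. Its top element is the root, a child of a heavy block, or a light child of a full node. A light block has no full child, so the elements hanging immediately below a zone are all heavy blocks.

Let $y(Z)$ be the total of $y$ on the nodes of a zone $Z$, and put

$$\nu(Z)=y(Z)+\sum_{B\text{ hanging from }Z}\rho(B).$$

Since $\rho=\mu$ on light blocks, $\nu(Z)$ equals $s(c)$ if the top of $Z$ is a node $c$, and $\mu(B)$ if it is a block $B$. In both cases $\nu(Z)<1$.

Consider a demand $k$ with $z^k(Z)>0$. If $k$ uses a heavy block hanging from $Z$, we choose one such block and put the share $z^k(Z)$ in its *overflow*, to be assigned later.

Otherwise, we call $k$ *outgoing* for $Z$. The subtree $\mathcal T_k$ meets $Z$, and it is not contained in $Z$ because $y(S_k)\ge1>y(Z)$. It cannot leave $Z$ downwards. It therefore contains the top of $Z$ and the parent of this top. In particular, a zone containing the root has no outgoing demand.

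The shares $z^k(Z)$ of the outgoing demands form a packet $\zeta^Z$ of mass $\nu(Z)$. We now assign these packets and the overflows, starting with case 1.

**Heavy blocks.** Let $B$ be heavy, and let $C$ be the set of its children that are not full. Each $c\in C$ is the top of a zone $Z_c$. The outgoing demands of this zone use $B$, so they can be served at any node of $B$.

Since $|C|\ge\mu(B)$, we can choose $J_B\subseteq C$ with

$$|J_B|=\begin{cases}\lceil\mu(B)\rceil&\text{if the parent of }B\text{ is full},\\ \lfloor\mu(B)\rfloor&\text{otherwise.}\end{cases}$$

Each $c\in J_B$ receives $\zeta^{Z_c}$. The packets of $C\setminus J_B$ have total load at most $\mu(B)-s(J_B)$. We distribute them fractionally over $J_B$ as far as possible, giving each $c$ an additional load of at most $1-s(c)$. The rem<br>ainder has load at most $\max\{0,\mu(B)-|J_B|\}\le\rho(B)$, and we add it to the overflow of $B$.

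All demands in the overflow of $B$ use $B$. Moreover, every zone $Z$ satisfies

$$\mathrm{load}(\zeta^Z)+\sum_{B\text{ hanging from }Z}\mathrm{load}(\text{overflow of }B)\le\nu(Z).\tag{16}$$

Indeed, the original shares on $Z$ contribute at most $y(Z)$, and each remainder at most $\rho(B)$.

If the parent of $B$ is full, the overflow of $B$ is empty. Otherwise we assign the overflow to that parent, which we call a *relay*. Let $W$ consist of the full nodes, the sets $J_B$ and the relays. Each heavy block contributes either a rounding up or a relay, and never both. Hence $|W|\le2n_0$.

**Full nodes.** A full node $v$ keeps its own shares. Each light child $B$ of $v$ is the top of a zone, whose packet has mass $\mu(B)$ and contains only demands that use $B$. Let $\ell$ be the sum of these masses, and let $\theta=\min\{1,(1-y_v)/\ell\}$, with $\theta=1$ if $\ell=0$.

We assign a fraction $\theta$ of each of these packets to $v$, whose load is then at most 1. What is left of the packet of $B$ has mass $(1-\theta)\mu(B)<1$. These masses sum to

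$$\max\{0,y_v+\ell-1\}\le s(v)-1.\tag{17}$$

If what is left of the packet of $B$ is nonzero, we assign it to an arbitrary child $c$ of $B$. If $c\notin W$, we put $c$ in $L$, with $\eta_c=(1-\theta)\mu(B)$.

**Verification.** All shares have been assigned to admissible nodes, and (a) holds by construction. By (16), a node $c\in J_B$ has load at most $s(c)+(1-s(c))=1$. A relay that lies in no $J_B$ receives only shares counted in (16) for its zone, so its load is less than 1. By (15) and (17), $n_0+\eta(L)\le y(N)$. This proves (c).

For (b), suppose that $k$ has a positive share at $c\in L$. Let $B$ be the parent of $c$, and $Z$ the zone with top $B$. Then $k$ uses $B$ and is outgoing for $Z$. The part of $\mathcal T_k$ below $B$ thus lies in $Z$, and it contains the top of no other zone.

The blocks obtained in this way for $k$ are therefore pairwise incomparable in $\mathcal T$. They all lie on the $o_k$–$t_k$ path of $\mathcal T$, so there are at most two. Each has only one child in $L$, which proves (b).

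**Case 2.** We always take $|J_B|=\lfloor\mu(B)\rfloor$ and use no relays. Thus $W$ consists of the full nodes and the sets $J_B$, and $|W|=n_0$.

The overflow of a heavy block $B$ has load less than 1. This follows from (16) if $B$ hangs from a zone, and from $\rho(B)<1$ otherwise. We assign the overflow to a full child of $B$ or to a node of $J_B$; one exists because $B$ is heavy. A node receives at most one overflow, that of its parent, so its load is at most 2. The rest of the construction is unchanged, and (d) follows from (15) and (17). ■

### 6.2 Choice of the remaining VNFs

*Proof of Theorem 6.1.* Let $\hat z$ be the assignment given by Property 6.1. Put

$$H=\{v\in L:\eta_v\ge1/2\},\qquad L'=L\setminus H.$$

By (a) and (b), the total share $\sigma_k=\hat z^k(L')$ is less than 1. Define

$$\alpha_{kv}=\frac{\hat z_v^k}{\eta_v}\quad(v\in L'),\qquad w_{ki}=\frac{\hat z_i^k}{1-\sigma_k}\quad(i\in W\cup H).$$

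Then $\alpha_{kv}\le1$, $\sum_kd_k\alpha_{kv}\le1$ and $\sum_iw_{ki}=1$.

For $\xi\in[0,1/2]^{L'}$, give demand $k$ the shares

$$\alpha_{kv}\,\xi_v\ \text{ at }v\in L',\qquad w_{ki}\Big(1-\sum_{v\in L'}\alpha_{kv}\xi_v\Big)\ \text{ at }i\in W\cup H.\tag{18}$$

By (b), the sum in (18) has at most two nonzero terms, so it is at most 1. Hence (18) is a fractional assignment. It depends affinely on $\xi$, equals $\hat z$ at $\xi=\eta$, and puts a load of at most $1/2$ on each node of $L'$.

We minimize $\xi(L')$ over $[0,1/2]^{L'}$, subject to the load constraints specified below, and take an optimal vertex. Let $T$ be the number of tight load constraints. The point $\eta$ is feasible, so at most $2\eta(L')$ coordinates equal $1/2$. At a vertex, at most $T$ coordinates lie strictly between $0$ and $1/2$.

We open the set $X$ formed by $W$, $H$ and the support of $\xi$. Since $|H|\le2\eta(H)$,

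$$|X|\le|W|+2\eta(L)+T.\tag{19}$$

In case 1, we require load at most 1 on each node of $W\cup H$. The total load is $R$, so $T\le\lfloor R\rfloor$. By (c) and (19), $|X|\le2y(N)+\lfloor R\rfloor$.

In case 2, we require load at most 2 on each node of $W$. Thus $T\le|W|$, and (d) and (19) give $|X|\le2y(N)$. The nodes of $H$ need no constraint. A demand with a positive share at $i\in H$ has at most one positive share in $L'$, so $\sigma_k<1/2$ and $w_{ki}\le2\hat z_i^k$. The load of $i$ is therefore at most 2 for every $\xi$.

In both cases we have a fractional assignment to $X$ within the stated capacity. For equal demands, flow integrality gives an integer assignment within the same capacity. In general we use the rounding theorem of Lenstra, Shmoys and Tardos [13]: a fractional assignment can be turned in polynomial time into an integer one that uses only pairs in its support and raises each load by at most $d_{\max}$. Property 3.1 then provides the paths. ■

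**Remark 6.1.** The proof uses only (1)–(3) and the fact that $z^k$ vanishes outside $S_k$. It therefore also applies to SP once those variables are fixed to zero, in the spirit of the preprocessing in [1, Section 6.3]. Without such fixing, no constant factor holds for SP or VNFPR. Deleting the link $c_0c_m$ and all link capacities in Theorem 5.3 leaves both bounds equal to 1, while $OPT\ge m/2$.

### 6.3 Optimality of the factor 2

**Property 6.2.** The coefficient 2 of $y(N)$ in Theorem 6.1 cannot be decreased, even on stars with unit demands. In case 1, this remains true if $\lfloor R\rfloor$ is replaced by any function of $R$. In case 2, it remains true if $2q$ is replaced by $Cq$ for any constant $C$.

*Proof.* For case 1, take the instance of Theorem 4.1 with $\Gamma=K_r$. Then $R=3$ and $OPT=r+1$. Set $y_w=y_c=1$ and $y=1/2$ on the other leaves, and split every demand equally between its endpoints. This gives a solution of PATH, and hence of DSP, with value $r/2+2$. Let $r\to\infty$.

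For case 2, take a star with $r$ leaves, a unit demand for every pair of leaves, and $q=r-1$. Setting $y=1/2$ on the leaves gives a solution with value $r/2$. If $j$ leaves have no VNF, the $\binom j2$ demands among them must be served at the center. Thus $\binom j2\le C(r-1)$, and at least $r-O(\sqrt r)$ VNFs are needed. ■

Table 1 collects the results. Its first row follows from Property 4.1, Theorem 5.2 and Remark 6.1.

| VNF capacity in the integer solution | SP and VNFPR, no preprocessing | DSP |
|---|---|---|
| Uncapacitated problem | $\Theta(n)$ | $1$ |
| $q$ | $\Theta(n)$ | between $2$ and $3$ |
| $2q$ (with $q$ in the relaxation) | $\Theta(n)$ | $2$ |

Table 1: Worst-case ratio between the number of VNFs needed and the continuous bound, for symmetric networks with uncapacitated links and equal demands.

## 7 Conclusions

Disaggregating the Split-Path formulation by VNF location increases its size by a factor $O(n)$ and can increase its bound by a factor $\Theta(n)$. On symmetric networks with shared link capacities or symmetric traffic, the result is as strong as the path formulation. On symmetric networks with uncapacitated links and equal demands, it yields a feasible placement with at most $2\,OPT+R$ VNFs. By Theorem 4.1, lowering the coefficient 2 is at least as hard as approximating vertex cover within a constant smaller than 2.

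Three questions remain open. We have not determined the exact integrality gap without capacity augmentation, which lies between 2 and 3 in the setting of Table 1. We give no rounding guarantee when link capacities are binding. Finally, our results are theoretical, and we have not tested whether the stronger bound pays for the larger model in computation.
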